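# Global Error Bounds of Optimal Order for the Extended Vertical LCP of a Bellman Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit discretization of the Bellman system $u'+\min_j(M_j(t)u+q_j(t))=0$ leads to an extended vertical linear complementarity problem. For row diagonally dominant blocks with nonnegative diagonals, we determine the best order of accuracy in the maximum norm that holds uniformly in the dimension, the blocks and the sources. Let $\sigma$ be the Euclidean norm of the vector of step sizes. For every $m\ge2$ and every sufficiently fine grid, we construct a discretization that has the row $\mathcal W$-property and a global error bound whose constant is independent of the grid and the data. Its error is at most $C\sigma^m\|u^{(m)}\|$ when $u\in C^m$. On uniform grids this gives order $m/2$ at essentially the cost of the implicit Euler method. We prove a matching lower bound for all deterministic methods that use the data only at the grid points, and show that adaptive sampling does not improve the order. For a class of periodic degenerate Bellman equations, the order $m/2$ is also attained in space, with $m\ge4$ if diffusion is present, and it is optimal among methods using nodal data.

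**Key words.** Global error bound; row $\mathcal W$-property; extended vertical LCP; Bellman equation; order barrier.

## 1 Introduction

Let $\mathbf M=(M_0,\dots,M_k)$ and $\mathbf q=(q_0,\dots,q_k)$, with $M_j\in\mathbb R^{n\times n}$ and $q_j\in\mathbb R^n$. The extended vertical linear complementarity problem EVLCP$(\mathbf M,\mathbf q)$ asks for a zero $x^*$ of the residual

$$r(x):=\min(M_0x+q_0,\dots,M_kx+q_k),\tag{1.1}$$

where the minimum is taken componentwise. By a theorem of Gowda and Sznajder [12], there is exactly one zero for every $\mathbf q$ if and only if $\mathbf M$ has the row $\mathcal W$-property:

$$\min_jM_jx\le0\le\max_jM_jx\ \Longrightarrow\ x=0.\tag{1.2}$$

Under (1.2), Zhang, Chen and Xiu [20] bounded $\|x-x^*\|$ by a multiple of $\|r(x)\|$, with a constant independent of $\mathbf q$. This extended the P-matrix bounds in [7, 13]; see also [18]. They also made the constant explicit for diagonally dominant blocks [20, Theorems 4.1 and 4.4]. If $(M_j)_{ii}-\sum_{\nu\ne i}|(M_j)_{i\nu}|\ge\delta>0$ for all $i$ and $j$, then $\mathbf M$ has the row $\mathcal W$-property and

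$$\|x-x^*\|_\infty\le\delta^{-1}\|r(x)\|_\infty\quad\text{for any }x\in\mathbb R^n.\tag{1.3}$$

A principal source of the EVLCP is optimal control. There one meets the Bellman system

$$u'(t)+F(t,u(t))=0,\quad 0\le t\le T,\qquad F(t,x):=\min_{0\le j\le k}\big(M_j(t)x+q_j(t)\big),\tag{1.4}$$

with $u(0)$ given and

$$(M_j(t))_{ii}\ge\sum_{\nu\ne i}|(M_j(t))_{i\nu}|\quad\text{for all }i,j,t.\tag{1.5}$$

Controlled Markov chains have this form. So do monotone space discretizations of Hamilton–Jacobi–Bellman equations, degenerate or not. Both $n$ and $\|M_j\|$ grow as the space mesh is refined, so a useful error bound must be independent of them. For the implicit Euler method, (1.3) gives such a bound, but that method has order one.

Higher order meets a classical obstacle. Runge–Kutta and linear multistep methods that preserve positivity, or are contractive in the maximum norm, for all step sizes have order at most one [5, 15]. The convergence theory of Barles and Souganidis [1] also requires monotonicity.

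Several ways around the obstacle are known. For linear equations with a constant generator, some high-order rational approximations are uniformly stable in every Banach space [6]. For problems dissipative in an inner product norm, collocation methods reach order $m-1$ for solutions in $C^m$, uniformly in the stiffness [10]. For Bellman equations, high order is known under the Cordes condition [14], and the BDF2 method has been analyzed in discrete $H^1$ and Euclidean norms, mainly in one space dimension [4]. Filtered schemes [3, 11] converge because they stay close to a monotone scheme, and their error estimates are inherited from that scheme. A recent convergence criterion for nonmonotone schemes is given in [2]. We know of no earlier bound of order above one in the maximum norm that is uniform over the class (1.5).

In this paper we find the best such order. For a grid $0=t_0<\dots<t_N=T$, put

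$$\tau_l=t_l-t_{l-1},\qquad \sigma=\Big(\sum_{l=1}^N\tau_l^2\Big)^{1/2}.$$

For each integer $m\ge2$ and all sufficiently small $\sigma/T$, we prove that

$$c\,\sigma^m\ \le\ \inf_{\text{methods}}\ \sup_{\text{problems}}\ \|x^N-u(T)\|_\infty\ \le\ C\sigma^m,\tag{1.6}$$

where $x^N$ is the computed value at $T$ and $c,C>0$ depend only on $m$. The infimum is over all deterministic methods that use the data at the grid points only. The supremum is over all problems (1.4)–(1.5), of any dimension, whose solution is in $C^m$ with $\|u^{(m)}(t)\|_\infty\le1$.

On a uniform grid with step $\tau$ we have $\sigma=\sqrt{T\tau}$. Thus every order $p$ is attainable without a step restriction depending on the blocks, and it requires exactly $2p$ derivatives of the solution instead of the usual $p+1$. The two counts agree only for $p=1$.

The construction is suggested by the fact that (1.3) allows off-diagonal entries of either sign. We correct the Euler method by the defect of an interpolating polynomial, as in the defect correction of Zadunaisky [19] and Stetter [16]. The new point is to place the interpolation nodes at distances proportional to $\sigma$, so that the total weight of all the corrections is less than one. The same square-root scale occurs in the estimates of order $1/2$ of Crandall and Liggett [8] and Crandall and Lions [9]. The lower bound uses two problems with the same samples, a standard device [17]. We build them from a wave of bumps that grows only between the sampling times.

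In Section 2, we define the scheme and prove its row $\mathcal W$-property and a global error bound. In Section 3, we prove the upper bound in (1.6), count the work, and extend the result to accretive operators. In Section 4, we prove the lower bound and treat adaptive methods. In Section 5, we consider the discretization in space. In Section 6, we give two explicit formulas.

Throughout, $\|\cdot\|$ is the maximum norm, except in Theorem 3.3. For a function of $t$, or a sequence $x=(x^0,\dots,x^N)$ of vectors, it includes the maximum over time. A function $u$ is identified with the sequence $(u(t_l))$ when a difference operator is applied to it. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. Condition (1.5) is assumed for every system (1.4).

## 2 Row $\mathcal W$-Property

We begin with one implicit step.

**Lemma 2.1** For every $t$, $\tau>0$ and $b\in\mathbb R^n$, the equation $x+\tau F(t,x)=b$ has a unique solution. Moreover,

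$$\|x-y\|\le\|x-y+\tau(F(t,x)-F(t,y))\|\quad\text{for any }x,y\in\mathbb R^n.\tag{2.1}$$

**Proof:** The equation is an EVLCP with blocks $I+\tau M_j(t)$, to which (1.3) applies with $\delta=1$. Taking $b=y+\tau F(t,y)$ gives (2.1). ∎

Fix an integer $m\ge2$ and a number $L\ge1$ such that

$$\theta:=\frac{m(m-1)(m-2)(2m)^{m-3}}{2L^2}<1.$$

Put $H=L\sigma$. Whenever the scheme of this section is used, we assume

$$2mH\le T.\tag{2.2}$$

On a uniform grid this means $N\ge4m^2L^2$. No condition is placed on the ratios of the steps.

We select *coarse nodes* among the grid points. Let $s_0=0$. As long as $s_\nu+H\le T$, let $s_{\nu+1}$ be the smallest grid point not less than $s_\nu+H$. Since $\tau_l\le\sigma\le H$, we have

$$H\le s_{\nu+1}-s_\nu\le2H.$$

The last coarse node is within $H$ of $T$, and by (2.2) there are at least $m$ coarse nodes.

To step $l$ we assign $m$ coarse nodes. They are $s_0,\dots,s_{m-1}$ if $t_l\le s_{m-1}$, and otherwise the last $m$ coarse nodes strictly before $t_l$. These nodes and $[t_{l-1},t_l]$ lie in an interval $I_l\subset[0,T]$ of length at most $2mH$.

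Let $P_lx$ be the polynomial of degree at most $m-1$ that interpolates the sequence $x$ at the assigned nodes. Define

$$C_lx=(P_lx)'(t_l)-\frac{P_lx(t_l)-P_lx(t_{l-1})}{\tau_l},\qquad D_lx=\frac{x^l-x^{l-1}}{\tau_l}+C_lx.$$

Then $C_l$ vanishes on constants, and $D_l\pi=\pi'(t_l)$ for every polynomial $\pi$ of degree at most $m-1$. The scheme is

$$x^0=u(0),\qquad r^l(x):=D_lx+F(t_l,x^l)=0,\quad l=1,\dots,N.\tag{2.3}$$

This is an EVLCP of order $nN$ with $k+1$ blocks. Its $j$th block is the linear map

$$(\mathcal M_jx)^l=D_lx+M_j(t_l)x^l,\quad l=1,\dots,N,$$

on sequences with $x^0=0$. For $m=2$ we have $C_l=0$, and (2.3) is the implicit Euler method.

**Lemma 2.2** For any sequence $x$,

$$\tau_l\|C_lx\|\le\theta\,\frac{\tau_l^2}{\sigma^2}\,\max_{t_\nu\in I_l}\|x^\nu\|.\tag{2.4}$$

**Proof:** Integration by parts gives

$$\tau_lC_lx=\int_{t_{l-1}}^{t_l}(t-t_{l-1})(P_lx)''(t)\,dt.$$

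Each of the $m$ Lagrange basis polynomials is a product of $m-1$ linear factors. On $I_l$, each factor is at most $2m$ and its slope is at most $1/H$ in absolute value. Hence the second derivative of the product is bounded by $(m-1)(m-2)(2m)^{m-3}H^{-2}$. Summing over the basis and using $H=L\sigma$ gives (2.4). ∎

**Theorem 2.1** For any sequences $x$ and $y$,

$$\|x-y\|\le\frac1{1-\theta}\Big(\|x^0-y^0\|+\sum_{l=1}^N\tau_l\|r^l(x)-r^l(y)\|\Big).\tag{2.5}$$

The block matrix $(\mathcal M_0,\dots,\mathcal M_k)$ has the row $\mathcal W$-property. The unique solution $x^*$ of (2.3) satisfies

$$\|x-x^*\|\le\frac T{1-\theta}\,\|r(x)\|\quad\text{for any }x\text{ with }x^0=u(0).\tag{2.6}$$

**Proof:** Let $w=x-y$. By the definition of $r^l$,

$$w^l+\tau_l\big(F(t_l,x^l)-F(t_l,y^l)\big)=w^{l-1}-\tau_lC_lw+\tau_l\big(r^l(x)-r^l(y)\big).$$

Lemmas 2.1 and 2.2 give

$$\|w^l\|\le\|w^{l-1}\|+\theta\frac{\tau_l^2}{\sigma^2}\|w\|+\tau_l\|r^l(x)-r^l(y)\|.\tag{2.7}$$

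Sum these inequalities up to an index at which $\|w^l\|$ is largest. Since $\sum_l\tau_l^2=\sigma^2$, we obtain (2.5).

Now let $x^0=0$ and $z_j=\mathcal M_jx$, and suppose that $\min_jz_j\le0\le\max_jz_j$. Estimate (2.5) holds for all sources, so we may choose $q_j(t_l)=(z_j^l)^-$. Then

$$r(0)=\min_jz_j^-=0,\qquad r(x)=\min_jz_j^+=0,$$

and (2.5) yields $x=0$. This proves (1.2), and hence unique solvability. Taking $y=x^*$ in (2.5) gives (2.6). ∎

**Remark 2.1** The factor $1/(1-\theta)$ tends to one as $L$ increases. This does not conflict with [5, 15], because for $m\ge3$ the factor exceeds one and the coefficients of the method depend on the whole grid.

## 3 Global error bounds of order $m/2$

**Lemma 3.1** Let $\mu$ be an integer with $2\le\mu\le m$. For any $v\in C^\mu([0,T];\mathbb R^n)$,

$$\sum_{l=1}^N\tau_l\|D_lv-v'(t_l)\|\le\frac{1+\theta(2mL)^\mu}{\mu!}\,\sigma^\mu\|v^{(\mu)}\|.$$

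**Proof:** Fix $l$. Let $\pi$ be the Taylor polynomial of $v$ at $t_l$ of degree $\mu-1$, and put $\zeta=v-\pi$. Then $\zeta(t_l)=\zeta'(t_l)=0$ and $\|\zeta(t)\|\le|t-t_l|^\mu\|v^{(\mu)}\|/\mu!$. Since $D_l\pi=\pi'(t_l)$,

$$\tau_l\big(D_lv-v'(t_l)\big)=-\zeta(t_{l-1})+\tau_lC_l\zeta.$$

By Lemma 2.2, the norm of the right side is at most

$$\Big(\tau_l^\mu+\theta\frac{\tau_l^2}{\sigma^2}(2mL\sigma)^\mu\Big)\frac{\|v^{(\mu)}\|}{\mu!}.$$

Sum over $l$ and use $\sum_l\tau_l^\mu\le\sigma^\mu$. ∎

**Theorem 3.1** Suppose that $u\in C^\mu([0,T];\mathbb R^n)$ solves (1.4), where $2\le\mu\le m$. Then for any sequence $x$ with $x^0=u(0)$,

$$\max_l\|x^l-u(t_l)\|\le\frac1{1-\theta}\Big(T\|r(x)\|+\frac{1+\theta(2mL)^\mu}{\mu!}\,\sigma^\mu\|u^{(\mu)}\|\Big).\tag{3.1}$$

**Proof:** By (1.4), $r^l(u)=D_lu-u'(t_l)$. Apply (2.5) with $y^l=u(t_l)$, and then Lemma 3.1. ∎

Taking $x=x^*$ and $\mu=m$ gives the upper bound in (1.6). Since $x$ is arbitrary, (3.1) also covers an inexact solution of the complementarity problems.

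The next theorem shows that the scheme keeps the convergence of the Euler method when the solution is not smooth.

**Theorem 3.2** Let $y$ be the implicit Euler sequence with $y^0=u(0)$. Let $v:[0,T]\to\mathbb R^n$ be continuous with modulus of continuity $\omega_v$, and put $E=\max_l\|y^l-v(t_l)\|$. Then

$$\max_l\|(x^*)^l-v(t_l)\|\le\frac{E+\theta\,\omega_v(2mL\sigma)}{1-\theta}.$$

**Proof:** We have $r^l(y)=C_ly$. Subtract the constant $v(t_l)$ from $y$ and apply Lemma 2.2. This gives

$$\sum_l\tau_l\|r^l(y)\|\le\theta\big(E+\omega_v(2mH)\big).$$

Now use (2.5) for $x^*$ and $y$, and the triangle inequality. ∎

For instance, let the data be independent of time and the grid uniform. By [8], $u$ has Lipschitz constant $\|F(u(0))\|$, and $E\le2\sigma\|F(u(0))\|$ for $v=u$. Hence (2.3) retains the Crandall–Liggett rate $O(\sqrt\tau)$.

We next count the work. If $t_l>s_{m-1}$, then $C_lx$ involves only earlier values. Step $l$ is then the single Euler problem

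$$x^l+\tau_lF(t_l,x^l)=x^{l-1}-\tau_lC_lx,\tag{3.2}$$

with known right side. Only the initial steps are coupled.

**Proposition 3.1** Let the grid be uniform, and let $u\in C^m$ solve (1.4). By solving at most $N+2m^2L\sqrt N$ problems of the form $x+\tau F(t_l,x)=b$, one obtains a sequence with

$$\max_l\|x^l-u(t_l)\|\le CN^{-m/2}\big(T\|u'\|+T^2\|u''\|+T^m\|u^{(m)}\|\big),$$

where $C$ depends only on $m$ and $L$.

**Proof:** Let $t_{l_0}=s_{m-1}$, so that $l_0\le2mL\sqrt N$. Start from the constant sequence $x_{(0)}=u(0)$. For $i=1,\dots,m-1$, set $x_{(i)}^0=u(0)$ and solve

$$x_{(i)}^l+\tau F(t_l,x_{(i)}^l)=x_{(i)}^{l-1}-\tau C_lx_{(i-1)},\quad l=1,\dots,l_0.$$

Put $\Delta_i=\max_{l\le l_0}\|x_{(i)}^l-x_{(i-1)}^l\|$. Lemmas 2.1 and 2.2 give $\Delta_{i+1}\le\theta_0\Delta_i$, where

$$\theta_0=\theta l_0/N\le2mL/\sqrt N.$$

The first sweep is the Euler method. By (2.1) and Taylor's formula, its error is at most $\sigma^2\|u''\|/2$. Thus

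$$\Delta_1\le2mH\|u'\|+\sigma^2\|u''\|/2.$$

Extend $x_{(m-1)}$ by (3.2) to a sequence $x$ on the whole grid. Its residual is $C_l(x_{(m-1)}-x_{(m-2)})$ for $l\le l_0$, and zero afterwards. Hence

$$\sum_l\tau\|r^l(x)\|\le\theta_0\Delta_{m-1}\le\theta_0^{m-1}\Delta_1.$$

Since $\sigma=T/\sqrt N$, the estimate follows from (2.5) and Lemma 3.1. The number of problems solved is $N+(m-2)l_0$. ∎

The proofs of (2.5) and (3.1) use the structure of $F$ only through Lemma 2.1. Recall that an operator $A$ on a Banach space $X$, possibly multivalued, is *m-accretive* if $(I+\tau A)^{-1}$ is a nonexpansive map defined on all of $X$ for every $\tau>0$.

**Theorem 3.3** Let $A(t_1),\dots,A(t_N)$ be m-accretive on a Banach space $X$, and let $J_l=(I+\tau_lA(t_l))^{-1}$. For each $x^0\in X$, the system

$$x^l=J_l(x^{l-1}-\tau_lC_lx),\quad l=1,\dots,N,$$

has a unique solution. It depends on $x^0$ with Lipschitz constant $1/(1-\theta)$. If $u\in C^m([0,T];X)$, $u(0)=x^0$ and $-u'(t_l)\in A(t_l)u(t_l)$ for $l=1,\dots,N$, then

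$$\max_l\|x^l-u(t_l)\|\le\frac{1+\theta(2mL)^m}{(1-\theta)\,m!}\,\sigma^m\|u^{(m)}\|.$$

**Proof:** Lemmas 2.2 and 3.1 hold in $X$ with the same proofs. Hence the map $w\mapsto x$ defined by $x^l=J_l(x^{l-1}-\tau_lC_lw)$ is a contraction with factor $\theta$. This gives existence and uniqueness. The difference of two solutions satisfies (2.7) without the residual term, which gives the Lipschitz constant. Finally,

$$u(t_l)=J_l\big(u(t_{l-1})-\tau_lC_lu+\tau_l(D_lu-u'(t_l))\big).$$

So $x-u$ satisfies (2.7) with residual term $\tau_l\|D_lu-u'(t_l)\|$, and Lemma 3.1 completes the proof. ∎

## 4 Lower bounds

We now show that the exponent in Theorem 3.1 cannot be improved. In this section the grid is arbitrary. The following lemma turns a sign condition into two problems with common data.

**Lemma 4.1** For real numbers $z_0,z_1$, put

$$q_j=z_j^--\min(z_0^-,z_1^-),\qquad \tilde q_j=z_j^--\min(z_0^+,z_1^+),\quad j=0,1.\tag{4.1}$$

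Then $\min_jq_j=0$ and $\min_j(z_j+\tilde q_j)=0$. If $z_0z_1\le0$, then $q_j=\tilde q_j$ for $j=0,1$.

**Proof:** The first identity is clear, and the second follows from $z_j+z_j^-=z_j^+$. If $z_0z_1\le0$, both minima in (4.1) vanish. ∎

Let $g(\xi)=((1-\xi^2)^+)^{m+1}$, which is in $C^m(\mathbb R)$, and let $G_\mu=\max|g^{(\mu)}|$ for $0\le\mu\le m$. Let $S$ be the $N\times N$ matrix with ones on the first subdiagonal and zeros elsewhere.

**Theorem 4.1** Let $m\ge2$, and let a grid be given. There are $\Lambda>0$ and Lipschitz sources $\mathbf q(t)$ and $\tilde{\mathbf q}(t)$ for the constant blocks

$$M_0=0,\qquad M_1=\Lambda(I-S),$$

with the following properties.

(i) The sources $\mathbf q$ and $\tilde{\mathbf q}$ coincide on a relatively open subset of $[0,T]$ containing all the grid points.

(ii) With initial value $0$, the solution of (1.4) for $\mathbf q$ is identically zero.

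(iii) With initial value $0$, the solution $u$ for $\tilde{\mathbf q}$ is in $C^m$, vanishes near $t=0$, and satisfies

$$\|u^{(m)}\|\le1,\qquad\|u(T)\|\ge\frac{\sigma^m}{2G_m}.$$

Consequently, any deterministic method that uses the sources only at the grid points has error at least $\sigma^m/(4G_m)$ at time $T$ on one of the two problems.

**Proof:** Let $0<\eta<\frac14\min_l\tau_l$. For $i=0,\dots,N$, define

$$R_i=\Big(\sum_{l=1}^i\tau_l(\tau_l-4\eta)\Big)^{1/2},\qquad\varphi_i(t)=R_i^2-(t-t_i+\eta)^2.$$

Then $R_0=0$, and $0<R_i\le\sigma$ for $i\ge1$. Direct computation gives

$$\varphi_i(t)-\varphi_{i-1}(t)=2\tau_i(t-t_{i-1}-\eta),\qquad\varphi_i'(t)=-2(t-t_i+\eta).\tag{4.2}$$

Moreover, $\varphi_N(T)=\sigma^2-4\eta T-\eta^2$, and each $\varphi_i(t_l)$ is a quadratic polynomial in $\eta$ with leading coefficient $-1$. We may therefore fix a small $\eta$ such that

$$\varphi_N(T)\ge2^{-1/(m+1)}\sigma^2,\qquad\varphi_i(t_l)\ne0\quad\text{for all }i,l.\tag{4.3}$$

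Put

$$u_i(t)=\frac{(\varphi_i(t)^+)^{m+1}}{G_m\sigma^{m+2}},\qquad u=(u_1,\dots,u_N)^T.$$

Since $\varphi_0<0$ on $[0,T]$, we have $u_0\equiv0$. By (4.2), $\varphi_i(0)\le\varphi_0(0)<0$, so $u$ vanishes near $0$. For $i\ge1$,

$$u_i(t)=\frac{R_i^{2m+2}}{G_m\sigma^{m+2}}\;g\Big(\frac{t-t_i+\eta}{R_i}\Big).$$

It follows that $u\in C^m$ and

$$\|u^{(\mu)}\|\le(G_\mu/G_m)\,\sigma^{m-\mu},\quad0\le\mu\le m.\tag{4.4}$$

By (4.3), $u_N(T)\ge\sigma^m/(2G_m)$.

We claim that for every $i\ge1$ and every $l$, there is a bounded function $\lambda\ge0$ such that

$$u_i'(t)+\lambda(t)\big(u_i(t)-u_{i-1}(t)\big)=0\quad\text{for }t\text{ near }t_l.\tag{4.5}$$

By (4.3), there are three cases.

- If $\varphi_i(t_l)<0$, then $u_i$ vanishes near $t_l$, and we take $\lambda=0$.
- If $\varphi_i(t_l)>0$ and $l\le i-1$, then (4.2) gives $u_i(t_l)<u_{i-1}(t_l)$ and $u_i'(t_l)>0$.
- If $\varphi_i(t_l)>0$ and $l\ge i$, then (4.2) gives $u_i(t_l)>u_{i-1}(t_l)$ and $u_i'(t_l)<0$.

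In the last two cases, $\lambda=-u_i'/(u_i-u_{i-1})$ is positive and continuous near $t_l$. This proves the claim.

Let $\Lambda>0$ be a common bound for these finitely many functions, and put $z_j=u'+M_ju$ for $j=0,1$. Then (4.5) reads

$$(1-\lambda/\Lambda)(z_0)_i+(\lambda/\Lambda)(z_1)_i=0.$$

Hence $(z_0)_i(z_1)_i\le0$ for all $i$ in a neighborhood of the grid. Define $\mathbf q$ and $\tilde{\mathbf q}$ by applying (4.1) to each component. They are Lipschitz, since $z_j\in C^1$. By Lemma 4.1, property (i) holds, $0$ solves (1.4) for $\mathbf q$, and $u$ solves it for $\tilde{\mathbf q}$. The solutions are unique because $F$ is Lipschitz in $x$.

A method as in the statement returns the same vector for both problems. The triangle inequality gives the last assertion. ∎

Theorems 3.1 and 4.1 prove (1.6).

A method may also choose its own times. We call it an *adaptive method with $N$ samples* if it knows the blocks and the initial value, evaluates the block vector of sources at $N$ times, each chosen from the earlier results, and returns an approximation of $u(T)$. Its computations are deterministic and otherwise unrestricted.

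**Theorem 4.2** For every $m\ge2$ and $N\ge1$, there are a dimension $n$ and constant blocks $M_0=0$ and $M_1$, with $M_1$ bidiagonal and satisfying (1.5), for which the following holds. For every adaptive method with $N$ samples, there are Lipschitz sources whose solution with $u(0)=0$ is in $C^m$ and has $\|u^{(m)}\|\le1$, and on which the error of the method is at least

$$\frac{T^m}{4G_m}(N+1)^{-m/2}.$$

**Proof:** The coordinates of a point $\xi\in[0,T]^N$, together with $0$ and $T$, form a grid with at most $N+1$ steps. By the Cauchy–Schwarz inequality, this grid has $\sigma^2\ge T^2/(N+1)$. Theorem 4.1 gives a pair of problems whose sources agree on a relatively open set $O_\xi$ containing the grid.

The sets $(O_\xi)^N$ cover the compact set $[0,T]^N$. Choose a finite subcover, and form the direct sum of the corresponding problems with zero solution. This defines $n$ and the blocks independently of the method.

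Run the method on this direct sum. Its $N$ sampling times all lie in one set $O_\xi$ of the subcover. Replace $\mathbf q$ by $\tilde{\mathbf q}$ in that summand. By induction on the number of samples, the method chooses the same times and receives the same values as before. It therefore returns the same vector. The two exact solutions differ at $T$ by at least $T^m(N+1)^{-m/2}/(2G_m)$, which proves the theorem. ∎

As a consequence, the first-order barrier for linear multistep methods persists when contractivity is weakened to an error bound with any fixed constant.

**Corollary 4.1** Let $T=1$ and $\tau=1/N$. Consider a fixed linear $s$-step method of order $p\ge2$, with residual

$$\rho^l(x)=\frac1\tau\sum_{\nu=0}^s\alpha_\nu x^{l-\nu}+\sum_{\nu=0}^s\beta_\nu F(t_{l-\nu},x^{l-\nu}),\quad s\le l\le N.$$

Suppose that for all problems (1.4)–(1.5) and all sequences $x,y$,

$$\|x-y\|\le\Gamma_N\Big(\max_{l<s}\|x^l-y^l\|+\|\rho(x)-\rho(y)\|\Big).$$

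Then $\Gamma_N\ge cN^{(p-1)/2}$, where $c>0$ depends only on the method.

**Proof:** Take $m=p+1$ and the problem with sources $\tilde{\mathbf q}$ in Theorem 4.1. By (i) and (ii), $\rho(0)=0$. The order conditions and $\|u^{(p+1)}\|\le1$ give $\|\rho(u)\|\le C\tau^p$. Since $u$ vanishes near $0$, we also have $\|u(t_l)\|\le(s\tau)^{p+1}$ for $l<s$. Taking $x=u$ and $y=0$ gives $N^{-(p+1)/2}/(2G_m)\le C'\Gamma_NN^{-p}$. ∎

**Remark 4.1** By (4.4), allowing the error bound to depend on the lower derivatives of $u$ does not change the optimal order. On the other hand, $n$ and $\Lambda$ depend on the grid, and the sources are only asserted to be Lipschitz. The lower bounds concern constants that, like those in (1.3) and (3.1), do not depend on these quantities. They do not exclude a higher order for one fixed problem, or under additional uniform assumptions on the data.

## 5 Global error bounds in space and time

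Let $V\subset\mathbb Z^d$ be finite, and write $\partial_e=e\cdot\nabla$. We consider

$$u_t+\min_{0\le j\le k}\Big(-\sum_{e\in V}a_{je}\,\partial_e^2u+b_j\cdot\nabla u+c_ju+f_j\Big)=0\quad\text{on }[0,T]\times\mathbb R^d.\tag{5.1}$$

All functions depend on $(t,y)$ and have period one in each space variable. We assume that $0\le a_{je}\le B$, $\|b_j\|\le B$ and $c_j\ge0$. The diffusion may vanish. We denote by $\|u\|_{C^m}$ the largest supremum norm of a partial derivative in $(t,y)$ of order at most $m$.

Let $1/h$ be a positive integer and let $K=\lceil h^{-1/2}\rceil$, so that $\sqrt h\le Kh\le2\sqrt h$. Take a periodic function $w$ on $h\mathbb Z^d$, a grid point $y$ and an integer direction $e$, and put $\psi(s)=w(y+se)$. Let $\pi$ be the polynomial of degree at most $m-1$ interpolating $\psi$ at $s=0,Kh,\dots,(m-1)Kh$. Define

$$\delta_1\psi=\frac{\psi(0)-\psi(-h)}h,\qquad\delta_2\psi=\frac{\psi(h)-2\psi(0)+\psi(-h)}{h^2},$$

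$$\hat\partial_e^{\,i}w(y)=\delta_i\psi+\big(\pi^{(i)}(0)-\delta_i\pi\big),\quad i=1,2.$$

These formulas use a bounded number of points, spread over a distance $O(\sqrt h)$. Taylor's formula and a rescaling of the Lagrange basis give

$$|\pi^{(i)}(0)-\delta_i\pi|\le h^i\max_{|s|\le h}|\pi^{(2i)}(s)|\le\frac{Ch^i}{(Kh)^{2i}}\max_{0\le\nu<m}|\psi(\nu Kh)|\le C\max_{0\le\nu<m}|\psi(\nu Kh)|,\tag{5.2}$$

where $C$ depends only on $m$.

Write $b_j\cdot\nabla$ as a sum of derivatives $\partial_e$ along signed coordinate vectors, with coefficients $|(b_j)_\nu|$. Replacing each $\partial_e^i$ in (5.1) by $\hat\partial_e^{\,i}$ gives matrices $M_j(t)$ of order $h^{-d}$. The differences $\delta_i$ and the terms $c_j$ contribute a matrix satisfying (1.5). By (5.2), the remaining part has norm at most a constant $\omega$ depending only on $m,d,V$ and $B$. Hence $M_j(t)+\omega I$ satisfies (1.5).

We apply (2.3) to the blocks $M_j(t)+\omega I$ and the sources $\exp(-\omega t)f_j$, starting from the grid values of $u(0,\cdot)$.

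**Theorem 5.1** Let $m\ge4$, or let $m\ge2$ and all $a_{je}=0$. The resulting EVLCP has the row $\mathcal W$-property and satisfies (2.6). If $u\in C^m$ is a periodic solution of (5.1), then for any sequence $x$ with the given initial value,

$$\max_{l,\ y\in h\mathbb Z^d}\big|\exp(\omega t_l)\,x^l(y)-u(t_l,y)\big|\le C\Big(\|r(x)\|+(\sigma^m+h^{m/2})\|u\|_{C^m}\Big).$$

Here $C$ depends only on $m,L,d,V,B$ and $T$. No relation between $h$ and the time steps is required.

**Proof:** The first assertion is Theorem 2.1.

The formula $\hat\partial_e^{\,i}$ is exact when $\psi$ is a polynomial of degree at most $m-1$. For $\psi(s)=u(t,y+se)$, subtract the Taylor polynomial of that degree at $s=0$. The remainder is at most $C|s|^m\|u\|_{C^m}$. Hence, for $m\ge2i$, (5.2) gives

$$|\hat\partial_e^{\,i}u-\partial_e^iu|\le C\big(h^{m-i}+(Kh)^m\big)\|u\|_{C^m}\le Ch^{m/2}\|u\|_{C^m}.$$

Let $v(t)$ be the vector of grid values of $\exp(-\omega t)u(t,\cdot)$. A minimum changes by at most the largest change in its arguments. Therefore (5.1) implies

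$$\|r^l(v)\|\le\|D_lv-v'(t_l)\|+Ch^{m/2}\|u\|_{C^m}.$$

The estimate follows from (2.5) and Lemma 3.1. ∎

The order in $h$ is optimal for the class (5.1), already for a first-order equation in one dimension.

**Theorem 5.2** Let $m\ge2$, $h\le T$ and $hT<1/4$. For the periodic problem

$$u_t+\min(u_y+f_0,\ -u_y+f_1)=0,\qquad u(0,\cdot)=0,\tag{5.3}$$

there are two pairs of Lipschitz sources that coincide on $[0,T]\times h\mathbb Z$. One has the solution $0$. The other has a solution $u\in C^m$ with

$$\|u\|_{C^m}\le1,\qquad u(T,0)\ge c\,h^{m/2},$$

where $c>0$ depends only on $m$ and $T$. Thus any deterministic method that uses the sources only at the space grid points, even at all times, has error at least $ch^{m/2}/2$ on one of the two problems.

**Proof:** Let $R=\sqrt{hT}<1/2$. For $|y-h/2|\le1/2$, put

$$\varphi(t,y)=\frac{ht-(y-h/2)^2}{R^2},\qquad u=\kappa R^m(\varphi^+)^{m+1}.$$

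The function $u$ vanishes near the ends of this interval, so it extends to a periodic $C^m$ function. Also $u(0,\cdot)=0$.

The function $(\varphi^+)^{m+1}$ is a fixed function of $t/T$ and $(y-h/2)/R$. Hence $\|u\|_{C^m}\le1$ for a constant $\kappa>0$ depending only on $m$ and $T$. Moreover,

$$u(T,0)=\kappa R^m\Big(1-\frac h{4T}\Big)^{m+1}\ge\kappa\Big(\frac34\Big)^{m+1}(hT)^{m/2}.$$

Let $z_0=u_t+u_y$ and $z_1=u_t-u_y$. Then $z_0z_1$ is a nonnegative multiple of $h^2-4(y-h/2)^2$. Thus $z_0z_1\le0$ outside the open cell $0<y<h$ and its periodic translates. Lemma 4.1 supplies the two pairs of sources. ∎

## 6 Examples

On uniform grids, the interpolation nodes may also move with $l$. This gives short formulas with small constants. In both examples $K$ is a positive integer, $\alpha=1/(2K^2)$, and $N$ is a sufficiently large perfect square.

**Example 6.1** For $l\ge2K$, consider

$$r^l(x)=\frac{x^l-x^{l-1}}\tau+\frac{x^l-2x^{l-K}+x^{l-2K}}{2K^2\tau}+F(t_l,x^l)=0.$$

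Let $w=x-y$. Lemma 2.1, with step $\tau/(1+\alpha)$, gives

$$(1+\alpha)\|w^l\|\le(1+3\alpha)\max_{\nu<l}\|w^\nu\|+\tau\|r^l(x)-r^l(y)\|.$$

Since $(1+3\alpha)/(1+\alpha)\le1+K^{-2}$, we obtain

$$\|w\|\le\exp(N/K^2)\Big(\max_{l<2K}\|w^l\|+T\|r(x)-r(y)\|\Big).$$

For a solution $u\in C^3$, Taylor's formula gives $\|r(u)\|\le(\frac16+\frac K2)\tau^2\|u'''\|$.

For $K=1$ this is the BDF2 method, which has no uniform error bound by Corollary 4.1. For $K=\sqrt N$, the factor $\exp(N/K^2)$ is less than $3$, and the Euler method provides starting values with error $O(\tau^{3/2})$. The error is then $O(\tau^{3/2})$, which is the optimal order for $m=3$.

**Example 6.2** For $l\ge3K$, consider

$$r^l(x)=\frac{x^l-x^{l-1}}\tau+\frac{2x^l-5x^{l-K}+4x^{l-2K}-x^{l-3K}}{2K^2\tau}+F(t_l,x^l)=0.$$

The growth factor per step is now at most $(1+10\alpha)/(1+2\alpha)\le1+4K^{-2}$. The one-sided four-point formula for $u''$ with spacing $K\tau$ has error at most $\frac{11}{12}(K\tau)^2\|u^{(4)}\|$. Taking $K=2\sqrt N$, we find for every solution $u\in C^4$ that

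$$\max_l\|x^l-u(t_l)\|\le3\Big(\max_{l<3K}\|x^l-u(t_l)\|+\frac{T\tau^2}6\big(\|u'''\|+11\,T\|u^{(4)}\|\big)\Big).$$

Starting values with error $O(\tau^2)$ are provided by Proposition 3.1 with $m=4$. This is a second-order method with one EVLCP of order $n$ per step after the start. Its error bound holds for every $n$, every $k$ and all blocks satisfying (1.5).

## References

[1] G. Barles and P.E. Souganidis, "Convergence of approximation schemes for fully nonlinear second order equations," Asymptotic Anal., vol. 4, pp. 271-283, 1991.

[2] A. Basti and F. Camilli, "Convergence of nonmonotone schemes to viscosity solutions via local comparison," arXiv:2611.29522, 2026.

[3] O. Bokanowski, A. Picarelli and C. Reisinger, "High-order filtered schemes for time-dependent second order HJB equations," ESAIM Math. Model. Numer. Anal., vol. 52, pp. 69-97, 2018.

[4] O. Bokanowski, A. Picarelli and C. Reisinger, "Stability and convergence of second order backward differentiation schemes for parabolic Hamilton–Jacobi–Bellman equations," Numer. Math., vol. 148, pp. 187-222, 2021.

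[5] C. Bolley and M. Crouzeix, "Conservation de la positivité lors de la discrétisation des problèmes d'évolution paraboliques," RAIRO Anal. Numér., vol. 12, pp. 237-245, 1978.

[6] P. Brenner and V. Thomée, "On rational approximations of semigroups," SIAM J. Numer. Anal., vol. 16, pp. 683-694, 1979.

[7] X. Chen and S. Xiang, "Computation of error bounds for P-matrix linear complementarity problems," Math. Programming, vol. 106, pp. 513-525, 2006.

[8] M.G. Crandall and T.M. Liggett, "Generation of semi-groups of nonlinear transformations on general Banach spaces," Amer. J. Math., vol. 93, pp. 265-298, 1971.

[9] M.G. Crandall and P.-L. Lions, "Two approximations of solutions of Hamilton–Jacobi equations," Math. Comp., vol. 43, pp. 1-19, 1984.

[10] R. Frank, J. Schneid and C.W. Ueberhuber, "Order results for implicit Runge–Kutta methods applied to stiff systems," SIAM J. Numer. Anal., vol. 22, pp. 515-534, 1985.

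[11] B.D. Froese and A.M. Oberman, "Convergent filtered schemes for the Monge–Ampère partial differential equation," SIAM J. Numer. Anal., vol. 51, pp. 423-444, 2013.

[12] M.S. Gowda and R. Sznajder, "The generalized order linear complementarity problem," SIAM J. Matrix Anal. Appl., vol. 15, pp. 779-795, 1994.

[13] R. Mathias and J.-S. Pang, "Error bounds for the linear complementarity problem with a P-matrix," Linear Algebra Appl., vol. 132, pp. 123-136, 1990.

[14] I. Smears and E. Süli, "Discontinuous Galerkin finite element methods for time-dependent Hamilton–Jacobi–Bellman equations with Cordes coefficients," Numer. Math., vol. 133, pp. 141-176, 2016.

[15] M.N. Spijker, "Contractivity in the numerical solution of initial value problems," Numer. Math., vol. 42, pp. 271-290, 1983.

[16] H.J. Stetter, "The defect correction principle and discretization methods," Numer. Math., vol. 29, pp. 425-443, 1978.

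[17] J.F. Traub, G.W. Wasilkowski and H. Woźniakowski, Information-Based Complexity, Academic Press: New York, 1988.

[18] S. Wu and H. Wang, "New error bounds for the extended vertical LCP," arXiv:2202.13036, 2022.

[19] P.E. Zadunaisky, "On the estimation of errors propagated in the numerical integration of ordinary differential equations," Numer. Math., vol. 27, pp. 21-39, 1976.

[20] C. Zhang, X. Chen and N. Xiu, "Global error bounds for the extended vertical LCP," Comput. Optim. Appl., vol. 42, pp. 335-352, 2009.
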